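\documentclass[11pt]{llncs}

\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amssymb,amsmath}

\newcommand{\set}[1]{\{ #1 \}}
\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\APTIME}{\mathrm{APTIME}}
\newcommand{\QBF}{\mathrm{QBF}}
\newcommand{\LTL}{\mathrm{LTL}}
\newcommand{\GenReach}{\mathrm{GenReach}}
\newcommand{\Attr}{\mathrm{Attr}}

\begin{document}
\title{Generalized reachability games,\\ one color at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In a generalized reachability game, a player has to visit each of several sets
of vertices. Finding the winner is known to be $\PSPACE$-complete.
We give a proof of this theorem with a simpler upper bound: the winning set
satisfies a one-line recurrence, which is checked by one induction and
evaluated in polynomial space. No bound on the length of plays, product arena
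or alternating machine is involved. For the lower bound we keep the known
reduction from quantified boolean formulas. We also show how to replace it by
a short direct reduction from Turing machines, in which case the whole theorem
follows from the definition of $\PSPACE$.
\end{abstract}

\section{Introduction}

\medskip\noindent{\bf Generalized reachability games.}
A controller that must complete several tasks in a hostile environment can be
modeled by a game on a graph. Two players, Eve and Adam, move a pebble along
the edges. Each task is a color carried by some of the vertices, and Eve wins
if all colors are eventually seen. Fijalkow and Horn~\cite[Theorem~1]{FH10}
proved that finding the winner is $\PSPACE$-complete. The same complexity had
been obtained for fragments of $\LTL$ which express these
objectives~\cite{AL04,MT02}.

\medskip\noindent{\bf Bounding the length of plays.}
The simplest proof we know of is that of~\cite{FH10}, which is also used in the
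recent extended version~\cite[Theorem~3.1]{BFH26}. Its lower bound is an
immediate translation of quantified boolean formulas ($\QBF$). Its upper bound
has three stages. It starts from the solution of ordinary reachability games by
attractors. It deduces that, with $n$ vertices and $k$ colors, Eve can win in
$nk$ moves if she can win at all. It then runs the truncated game on an
alternating machine and invokes $\APTIME = \PSPACE$~\cite{CKS81}.
Alur and La Torre~\cite{AL04} also rely on a length bound, for simple paths in
the product of the arena with an automaton.

\medskip\noindent{\bf Removing colors.}
We argue instead by recursion on the set of missing colors. The first of the
three stages, carried out inside this recursion, is already enough, and the
other two disappear. Recursion on targets is a familiar device. Nested
attractors solve games whose targets come in a prescribed order~\cite{CDHS18},
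and handle special cases of the present problem in~\cite{BFH26}. Unordered
targets are treated by related decompositions for branching Markov decision
processes~\cite{EM20} and for differential games~\cite{HSH26}. It is also
folklore that a recursion of polynomial depth can reuse its space. We claim
none of these ideas, only the short proof obtained by combining them.

\section{Definitions}

An \emph{arena} is a finite directed graph $(V,E)$ with $n$ vertices, in which
each vertex has a successor and is owned by either Eve or Adam. The owner of
the current vertex selects the next one among its successors, and the resulting
infinite path is a \emph{play}. A \emph{strategy} tells a player which
successor to select, given the path so far. A player \emph{wins from} $v$ if
one of his or her strategies wins all the plays from $v$ that follow it.
Clearly the two players cannot both win from the same vertex.

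For $X \subseteq V$, the \emph{attractor} $\Attr(X)$ is obtained by starting
from $X$ and adding vertices one by one, for as long as possible, by the
following rules: a vertex of Eve may be added if some successor is already in
the set, and a vertex of Adam may be added if all its successors are. We use
nothing about attractors beyond this definition.

\medskip\noindent{\bf Colors.}
A \emph{generalized reachability game} consists of an arena and
\emph{reachability sets} $F_1,\ldots,F_k \subseteq V$. The vertices of $F_i$
have \emph{color} $i$; a vertex may have any number of colors. For
$S \subseteq \set{1,\ldots,k}$, the objective $\GenReach(S)$ awards a play to
Eve if it visits $F_i$ for every $i \in S$, and to Adam otherwise. The
\emph{winner problem} asks, given a game and a vertex $v_0$, whether Eve wins
$\GenReach(\set{1,\ldots,k})$ from $v_0$.

\begin{example}\label{ex:hurry}
Eve owns five vertices $s,a,b,u,c$. The edges are $s \to a$, $s \to b$,
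$s \to u \to c$, and loops on $a$, $b$ and $c$. Let $F_1 = \set{a,c}$ and
$F_2 = \set{b,c}$. Eve wins from $s$ by going to $c$, but loses if she takes
the shortest route to either color.
\end{example}

\medskip\noindent{\bf Contributions.}
\begin{itemize}
\item We prove that the winner problem is in $\PSPACE$, for arbitrary arenas and
reachability sets, by one induction and without appeal to any earlier result.
This is where our proof is simpler. The reduction from $\QBF$ that completes it
is that of~\cite{FH10}, which we do not shorten.
\item The proof then quotes a single fact, the hardness of $\QBF$. As an
optional complement, we remove this quotation by a direct reduction from Turing
machines, which uses reachability sets of unbounded size.
\end{itemize}

\medskip\noindent{\bf Outline.}
Section~\ref{sec:main} contains the entire proof of the theorem.
Section~\ref{sec:direct} gives the direct reduction.

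\section{The complexity of the winner problem}\label{sec:main}

We recall the lower bound, then compute the winning set, and conclude.

\subsection{The reduction from $\QBF$}

Consider disjoint non-empty finite sets $L_1,\ldots,L_q$, called \emph{menus},
each assigned to a player. Their \emph{chain} is the arena whose vertices are
$c_1,\ldots,c_{q+1}$ and the items of the menus, with edges
$c_j \to x \to c_{j+1}$ for $x \in L_j$ and a loop on $c_{q+1}$. For
$j \leq q$, the vertex $c_j$ belongs to the player of $L_j$; the remaining
vertices offer no choice and go to Eve. In a play from $c_1$, the players pick
one item from each menu, in order.

It is $\PSPACE$-hard to decide the truth of a closed formula
$$Q_1 x_1 \cdots Q_q x_q \ (K_1 \wedge \cdots \wedge K_k),$$
where $Q_j \in \set{\exists,\forall}$ and each $K_i$ is a disjunction of at
most three literals~\cite{SM73,Sto76}. Following~\cite{FH10}, take the chain of
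the menus $L_j = \set{x_j,\neg x_j}$, where $L_j$ is Eve's if $Q_j = \exists$
and Adam's otherwise, and let $F_i$ be the set of literals of $K_i$. Eve wins
from $c_1$ exactly when
$$Q_1 \ell_1 \in L_1 \ \cdots \ Q_q \ell_q \in L_q : \quad
\set{\ell_1,\ldots,\ell_q} \textrm{ meets every } F_i.$$
Reading $\ell_j$ as the literal of $L_j$ that is set to true, this says that
the formula is true.

\subsection{A recurrence for the winning set}

Given any generalized reachability game, let $W(\emptyset) = V$ and, for a
non-empty set $S$ of colors,
\begin{equation}\label{eq:rec}
W(S) \ = \ \Attr\Big(\bigcup_{i \in S} \big(F_i \cap W(S \setminus \set{i})\big)\Big).
\end{equation}

\begin{lemma}[Winning sets]\label{lem:rec}
Eve wins $\GenReach(S)$ from the vertices of $W(S)$, and Adam wins from all
other vertices.
\end{lemma}

\begin{proof}
We use induction on $|S|$, the case $S = \emptyset$ being trivial. Let $X$ be
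the union in~\eqref{eq:rec}.
\begin{itemize}
\item From a vertex of $W(S) \setminus X$, Eve can ensure that the next vertex
entered the attractor earlier. So from $W(S)$ she can bring the pebble to $X$,
that is, to some $F_i \cap W(S \setminus \set{i})$. There she sees color $i$,
and by induction she can go on to see the other colors of $S$.

\item Outside $W(S)$ neither rule of the attractor applies, so Adam can keep the
pebble outside $W(S)$. He does so until it first stands on a vertex $u$ with a
color $i \in S$; if this never happens, he wins. As $u \notin X$, we have
$u \notin W(S \setminus \set{i})$. By induction he can play from $u$ so that
some color of $S \setminus \set{i}$ is never seen. That color was not seen
before $u$ either.\qed
\end{itemize}
\end{proof}

\subsection{$\PSPACE$-completeness}

\begin{theorem}[Complexity of the winner problem~\cite{FH10}]\label{thm:main}
The winner problem for generalized reachability games is $\PSPACE$-complete.
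\end{theorem}

\begin{proof}
Hardness was shown above. By Lemma~\ref{lem:rec}, it remains to compute
$W(\set{1,\ldots,k})$ in polynomial space. Run~\eqref{eq:rec} as a recursive
program, making the calls one after the other in the same space. A call stores
$S$, the current color $i$, and one set of vertices, in which it accumulates
the union and then builds the attractor. This takes $O(n+k)$ bits. Each nested
call has one color less, so at most $k+1$ calls are active at any time.\qed
\end{proof}

The refinement of the lower bound in~\cite{BFH26} is retained. The reduction
gives reachability sets of size at most three, and a chain is acyclic apart
from its final loop. Its pathwidth is at most two, as the bags
$\set{c_j,x,c_{j+1}}$ for $x \in L_j$, listed by increasing $j$, show.

\begin{example}
In Example~\ref{ex:hurry}, we find $W(\set{1}) = \set{s,a,u,c}$ and
$W(\set{2}) = \set{s,b,u,c}$. For $S = \set{1,2}$ this gives $X = \set{c}$ and
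$W(S) = \set{s,u,c}$.
\end{example}

This example shows what has been saved. In~\cite{FH10,BFH26}, the bound of $nk$
moves is justified in one sentence, by the fact that an attractor strategy
reaches its target within $n$ moves. The bound is correct, but the target
cannot be taken to be $F_i$, or the union of the $F_i$: Eve would then lose in
our example. A full justification has to pass to a product arena, or else aim
at the vertices that have a missing color \emph{and} from which she still wins.
These vertices form our set $X$. Once $X$ is identified the algorithm is
already at hand, and there is no need to count moves, truncate the game or
simulate alternation.

Three other facts from~\cite{FH10} come for free. Lemma~\ref{lem:rec} says that
the games are determined. Eve's strategy in its proof has $k$ phases of fewer
than $n$ moves, so the length bound is now a consequence. Finally, storing the
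$2^k$ sets $W(S)$ instead of recomputing them solves the game in time $2^k$
times a polynomial.

\section{Hardness without formulas}\label{sec:direct}

The reduction from $\QBF$ is short because the quoted theorem does the work.
For the reader who wishes to count that cost as well, we prove hardness from
the definition of $\PSPACE$. We use Savitch's bisection~\cite{Sav70}, played as
a game as in~\cite{SM73,CKS81}. The two configurations to be compared at the
end are identified from Adam's answers rather than copied from round to round,
in the spirit of the encoding of planning problems in~\cite{CFG12}. No
conversion to a normal form is then needed.

\begin{theorem}[Direct reduction]
Every language in $\PSPACE$ reduces in polynomial time to the winner problem on
chains, with reachability sets of unbounded size.
\end{theorem}

\begin{proof}
Take a deterministic one-tape machine that decides the language in polynomial
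space, and that erases its tape and rewinds its head before accepting. A
halting configuration is regarded as its own successor. On a given input,
configurations are words of a polynomial length $p$ over a fixed alphabet
$\Gamma$, the scanned cell also holding the state. Letter $j$ of the successor
of $C$ is $\delta(C[j-1],C[j],C[j+1])$ for a fixed map
$\delta : \Gamma^3 \to \Gamma$, where $C[0]$ and $C[p+1]$ are blank. This rule
defines a map $f$ from all of $\Gamma^p$ to itself. Let $A$ and $B$ be the
initial and accepting configurations, and
$d = p \lceil \log_2 |\Gamma| \rceil$. There are at most $2^d$ configurations,
so the input is accepted if and only if $f^{2^d}(A) = B$.

\medskip\noindent{\bf The arena.}
In each round $r = -1,0,1,\ldots,d$, Eve spells a word $C_r \in \Gamma^p$, and
Adam answers \emph{yes} or \emph{no}. The first two rounds are forced to be
$(A,\mathit{yes})$ and $(B,\mathit{no})$. This is a chain with one menu per
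letter and one per answer, the forced menus being singletons.

After round $r \geq 0$, let $A_r$ be the last word answered \emph{yes} and
$B_r$ the last word answered \emph{no}. Let $P_r$ be the statement
$f^{2^{d-r}}(A_r) = B_r$. For $r \geq 1$ and $t = 2^{d-r}$, it reads
$$f^t(A_{r-1}) = C_r \ \textrm{ if Adam says \emph{no}}, \qquad
f^t(C_r) = B_{r-1} \ \textrm{ if he says \emph{yes}}.$$
Some word $C_r$ satisfies both equations if and only if $P_{r-1}$ holds. So Eve
can keep a true statement true, and Adam can keep a false one false. Hence Eve
can enforce $P_d$ if and only if $P_0$ holds, that is, the input is accepted.

\medskip\noindent{\bf The colors.}
The statement $P_d$ is $f(A_d) = B_d$. It fails exactly when there are rounds
$a,b$, a position $j$, and letters $\alpha,\beta,\gamma,\eta$ with
$\eta \neq \delta(\alpha,\beta,\gamma)$ such that:
\begin{itemize}
\item round $a$ is answered \emph{yes}, all later rounds are answered
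\emph{no}, and $(C_a[j-1],C_a[j],C_a[j+1]) = (\alpha,\beta,\gamma)$;
\item round $b$ is answered \emph{no}, all later rounds are answered
\emph{yes}, and $C_b[j] = \eta$.
\end{itemize}
Discard the tuples $(a,b,j,\alpha,\beta,\gamma,\eta)$ that ask for two items of
one menu, for an unavailable item, or for a non-blank letter at position $0$ or
$p+1$: no play matches them. Each remaining tuple prescribes one item in each
of certain menus. Give it a color, carried by all the \emph{other} items of
those menus. A play sees this color if and only if it does not match the tuple.
Thus it sees all colors if and only if $P_d$ holds. There are at most
$(d+2)^2\, p\, |\Gamma|^4$ colors, and the game is built in polynomial
time.\qed
\end{proof}

\medskip\noindent{\bf Open problems.}
Our arguments do not settle the complexity of two-player games with
reachability sets of size two. This question was raised in~\cite{FH10} and is
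still listed as open in~\cite{BFH26,Nei26}.

\end{document}
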